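# A Lower Bound of Order $s^7$ for a Nonsmooth L-M Method over Three-Dimensional Cones with $s$ Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ma and Zhang solve the generalized nonlinear complementarity problem (GNCP) by a locally quadratically convergent Levenberg–Marquardt (L-M) method whose parameter is the residual norm. We study it on their test cones in $R^3$, which have $s$ facets, with their scaling of the constraints. For each fixed aperture and all large $s$, we give a projection problem with a unique, nondegenerate, BD-regular solution on which the method, started at the origin, needs $\Omega(s^7)$ iterations to bring the residual below a small constant times $s^{-3}$. The bound holds for all parameters that are at least a constant times the residual, and all stepsizes in $[0,1]$ satisfying the Armijo inequality. For the original method, the exponent $7$ is exact for the sum of the stepsizes, and $O(s^{10})$ iterations suffice. Further lower bounds cover thin cones and, from a specially chosen starting point, normalized constraints and smaller parameters.

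**Key Words.** GNCP, Levenberg–Marquardt method, Iteration complexity, Lower bound.

**AMS Classification.** 65H10, 90C33, 90C60.

## 1. Introduction

Given mappings $F,G:R^n\to R^n$ and a closed convex cone $\mathcal K$ with dual cone $\mathcal K^\circ$, the GNCP asks for $x$ with
$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^\top G(x)=0.$$
We consider a particularly favorable case:
$$F(x)=x,\qquad G(x)=Mx+q,\qquad \mathcal K=\{v\mid Av\ge0\},$$
where $M$ is symmetric positive definite and $A\in R^{s\times n}$. For $M=I$, the solution is the projection of $-q$ onto $\mathcal K$.

Let $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ be the Fischer function [6], and let $\Phi$ apply it componentwise. Wang, Ma and Zhang [12] introduce $z=(x,\lambda)$ and
$$\Psi(z)=\begin{pmatrix}\Phi(Ax,\lambda)\\ Mx+q-A^\top\lambda\end{pmatrix},\qquad f(z)=\tfrac12\|\Psi(z)\|^2.$$
They solve $\Psi(z)=0$ by an L-M method of the type in [4], with parameter $\|\Psi(z^k)\|$, and obtain quadratic convergence at BD-regular solutions.

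Their Example 6.2, adapted from [2], starts at $z^0=0$ and uses the cone over a regular $s$-gon of radius $r$, which we call the aperture. Put
$$h=2\pi/s,\qquad g=2\sin(h/2),\qquad \rho=r\cos(h/2).$$
After a rotation about the third axis, which does not affect the method, the rows of their matrix are
$$A_i=g\,(-\cos ih,\ -\sin ih,\ \rho),\qquad -s/2<i\le s/2. \tag{1}$$
Although $n=3$, Table 2 of [12] often reports hundreds of iterations, even for symmetric positive definite $M$. We ask how long quadratic convergence can be delayed on these cones.

The local theory for parameters $\|\Psi\|^\zeta$ with $1\le\zeta\le2$ [5], [13] does not answer this question. For a related nonsmooth L-M method, Ueda and Yamashita [11] show that $O(\epsilon^{-2})$ iterations give $\|\nabla f\|\le\epsilon$, and that $O(\log\epsilon^{-1})$ suffice under a regularity assumption. Their constants depend on the problem. Examples of slow convergence are known for other methods. Cartis, Gould and Toint [3] construct smooth objectives on which Newton-type methods are slow. Powell [8] uses polygonal approximations of a disc against Karmarkar's algorithm. Papadopoulos and Hintermüller [7] study the growth of iteration counts of active set methods under mesh refinement. We know of no earlier lower bound in terms of the number of facets for the method of [12].

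Our main result, Theorem 4.1, gives a lower bound of order $s^7$ for (1), with $r$ fixed, $M=I$, a suitable bounded $q$ and $z^0=0$. For that many iterations, the residual is $\Omega(s^{-3})$ and the distance from $z^k$ to the solution is $\Omega(s)$. The proof has to control the whole trajectory without knowing the stepsizes. Its main tool is a Lyapunov function, constructed in Section 3, which also gives the upper bounds. Section 5 treats thin cones, other scalings and other parameter rules.

We use Euclidean norms, write $\mathbf 1$ for the vector of ones, and put $v_\pm=\max\{\pm v,0\}$. The notation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The dependence of the constants is stated in each section.

## 2. Preliminaries

At a point $z$, write
$$\tau=Ax,\qquad W=Mx+q-A^\top\lambda,\qquad \phi_i=\phi(\tau_i,\lambda_i),\qquad \varepsilon=\|\Psi(z)\|,$$
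and define the vectors
$$m=\min\{\tau,\lambda\},\qquad \chi=\lambda_+-(\lambda-\tau)_+=m+\lambda_-.$$
The number $\chi_i$ lies between $0$ and $\tau_i$, and equals $\tau_i$ if $\lambda_i\ge|\tau_i|$.

We use the generalized Jacobian selected in [12, Section 6]:
$$V=\begin{pmatrix}D_aA&D_b\\ M&-A^\top\end{pmatrix},\qquad
a_i=\frac{\tau_i}{\sqrt{\tau_i^2+\lambda_i^2}}-1,\qquad b_i=\frac{\lambda_i}{\sqrt{\tau_i^2+\lambda_i^2}}-1.$$
Here $D_a=\operatorname{diag}(a)$, $D_b=\operatorname{diag}(b)$, and $(a_i,b_i)=(-1,0)$ if $\tau_i=\lambda_i=0$. We have $\nabla f=V^\top\Psi$ and $\phi_i=a_i\tau_i+b_i\lambda_i$. Moreover, $a_i,b_i\in[-2,0]$ and $|a_i|+|b_i|\ge2-\sqrt2$.

**Lemma 2.1.** *The following statements hold with absolute constants.*

(a) $(2-\sqrt2)|m_i|\le|\phi_i|\le(2+\sqrt2)|m_i|$, *and* $\phi_i\ge\max\{-\tau_i,-\lambda_i\}$.

(b) *If $\lambda_i>0$, then $|b_i|\le\tau_i^2/(2\lambda_i^2)$. If $\lambda_i\le|\tau_i|$ and $(\tau_i,\lambda_i)\ne0$, then $|b_i|\ge1-1/\sqrt2$.*

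(c) $|a_i\phi_i-m_i|+(\lambda_i)_-+|b_i\lambda_i|\lesssim|b_i|^{1/2}|\phi_i|$, *and* $|a_i\tau_i|\lesssim|\phi_i|$.

*Proof.* The two-sided estimate in (a) is due to Tseng [10]. The rest of (a), and (b), follow directly from the definitions.

For (c), assume $(\tau_i,\lambda_i)\ne0$. If $\lambda_i\le|\tau_i|$, then $|\lambda_i|\le|m_i|$ and $|b_i|\gtrsim1$, so the first estimate follows from (a). If $\lambda_i>|\tau_i|$, it follows from
$$m_i=\tau_i,\quad |b_i|\asymp\tau_i^2/\lambda_i^2,\quad a_i=-1+O(|\tau_i|/\lambda_i),\quad \phi_i=-\tau_i+O(\tau_i^2/\lambda_i).$$
The second estimate follows from $a_i\tau_i=\phi_i-b_i\lambda_i$. $\square$

We use two consequences of (a) repeatedly. First, $\tau_i,\lambda_i\ge-\varepsilon$. Second, if one of $\tau_i,\lambda_i$ exceeds $2\varepsilon$, then the other has absolute value at most $2|\phi_i|$.

## 3. Algorithm and Convergence

Fix $\theta>0$ and $\beta\in(0,1)$. We consider the following class of methods.

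**Algorithm 3.1**

Step 1: Set $z^0=0$ and $k=0$.

Step 2: If $\varepsilon_k=\|\Psi(z^k)\|=0$, stop.

Step 3: Choose any $\mu_k\ge\theta\varepsilon_k$ and, with $V$ evaluated at $z^k$, solve
$$(V^\top V+\mu_kI)d^k=-V^\top\Psi(z^k).$$

Step 4: Choose any $t_k\in[0,1]$ such that
$$f(z^k+t_kd^k)\le f(z^k)+\beta t_k\nabla f(z^k)^\top d^k.$$
Set $z^{k+1}=z^k+t_kd^k$, increase $k$, and return to Step 2.

The *original method*, Algorithm 5.1 of [12] with zero stopping tolerance, takes $\mu_k=\varepsilon_k$ and finds $t_k$ by backtracking from $1$ with a factor $\sigma\in(0,1)$.

Throughout this section, assume that $\|A\|$, $\|q\|$, $\|M\|$ and $\|M^{-1}\|$ are at most $C_0$. Assume also that, for some $R\ge1$,
$$A\bar v\ge\mathbf1\quad\text{for a vector }\bar v\text{ with }\|\bar v\|\le R. \tag{2}$$
Constants depend only on $C_0,\theta,\beta,\sigma$, and not on $n$, $s$ or $R$. In particular, $\|V\|\lesssim1$ and $\varepsilon_k\le\varepsilon_0\lesssim1$. We omit the index $k$ when discussing one iteration.

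Define
$$y=\begin{pmatrix}\eta\\ w\end{pmatrix}=\frac{\Psi+Vd}{\varepsilon},\qquad p=\frac\mu\varepsilon\,d,\qquad \alpha=\frac{t\varepsilon}{\mu}\le\frac1\theta.$$
Thus $z^{k+1}=z^k+\alpha_kp^k$. For the original method, $p=d$ and $\alpha=t$.

Since $d$ minimizes $\|\Psi+Vd\|^2+\mu\|d\|^2$, we have $\|y\|\le1$. Step 3 says that $p=-V^\top y$, that is,
$$p_x=-A^\top D_a\eta-Mw,\qquad p_\lambda=Aw-D_b\eta. \tag{3}$$
Also $\|Vd\|\lesssim\|p\|\lesssim1$. Put
$$P=\|Vd\|^2+\varepsilon\|p\|^2,\qquad H=\|w\|^2+\sum_i|b_i|\eta_i^2+\|p\|^2,\qquad \omega=\varepsilon\sqrt H+\|Vd\|.$$
As $-\nabla f^\top d=\|Vd\|^2+\mu\|d\|^2$ and $t\ge\theta\alpha$, Step 4 gives
$$\alpha_k\|p^k\|^2\le\alpha_kP_k/\varepsilon_k\lesssim\varepsilon_k-\varepsilon_{k+1}. \tag{4}$$

**Lemma 3.1.** *There are $c,C>0$ such that, at every iteration,*
$$(D_a\eta)^\top p_\lambda\le-cH+C\|p\|^2, \tag{5}$$
$$\|W\|+\big\||D_b|^{1/2}\Phi\big\|+\|m-\varepsilon D_a\eta\|+\|\chi-\varepsilon D_a\eta\|\le C\omega. \tag{6}$$

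*Proof.* Multiply the first equation in (3) by $w^\top$ and substitute the second. This gives
$$w^\top Mw+\sum_ia_ib_i\eta_i^2=-w^\top p_x-(D_a\eta)^\top p_\lambda. \tag{7}$$
We have $|b_i|\lesssim a_ib_i+b_i^2$ and $\|D_b\eta\|\lesssim\|w\|+\|p\|$. Hence $H$ is bounded by a constant times the sum of $\|p\|^2$ and the left side of (7). Absorbing $w^\top p_x$ by Young's inequality proves (5).

The identity $\Psi=\varepsilon y-Vd$ bounds the first two terms of (6), and gives $\|D_a\Phi-\varepsilon D_a\eta\|\le2\|Vd\|$. Lemma 2.1(c) bounds the remaining terms. $\square$

Our Lyapunov function is built from
$$E(z)=\tfrac12\|\lambda_+\|^2-\tfrac12\|(\lambda-Ax)_+\|^2-\tfrac12x^\top Mx-q^\top x.$$
For $\lambda\ge0$, this is the negative of Rockafellar's augmented Lagrangian [9] with unit penalty. The algorithm never evaluates $E$. Nevertheless, it decreases $E+C\|\Psi\|$.

**Lemma 3.2.** *There are $c,C>0$ such that*
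$$E(z^{k+1})+C\varepsilon_{k+1}\le E(z^k)+C\varepsilon_k-c\,\alpha_k\varepsilon_kH_k. \tag{8}$$
*Furthermore, at every iteration,*
$$\|x\|\lesssim1,\qquad E(z)=\tfrac12x^\top Mx+O(\varepsilon),\qquad \varepsilon^2\lesssim H\lesssim\|p\|. \tag{9}$$

*Proof.* The gradient of $E$ is Lipschitz continuous with constant $O(1)$, and
$$\nabla_\lambda E=\chi,\qquad \nabla_xE=-W-A^\top m.$$
By (3) and (6), $A^\top m=-\varepsilon(p_x+Mw)+O(\omega)$, so $\|\nabla_xE\|\lesssim\omega$. Using (5), (6) and Young's inequality, we obtain
$$\nabla E^\top p\le\varepsilon(D_a\eta)^\top p_\lambda+C\omega\|p\|\le-c\,\varepsilon H+C\|p\|^2.$$
The Taylor remainder is $O(\alpha\|p\|^2)$. Thus (4) yields (8).

Separating the cases $\lambda_i\ge\tau_i$ and $\lambda_i<\tau_i$ shows that
$$\tfrac12(\lambda_i)_+^2-\tfrac12(\lambda_i-\tau_i)_+^2=\tau_i\lambda_i+O(m_i^2+|m_i\tau_i|).$$
Since $\tau^\top\lambda=x^\top(Mx+q-W)$, it follows that
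$$E=\tfrac12x^\top Mx+O\big(\varepsilon(1+\|x\|)\big).$$
By (8) and $E(0)=0$, the values $E(z^k)$ are bounded above by a constant. This proves the first two assertions in (9).

Inequality (5) gives $H\lesssim\|p\|$. Finally,
$$\varepsilon-\|Vd\|\le\Psi^\top y=x^\top A^\top D_a\eta+(D_b\lambda)^\top\eta+W^\top w\lesssim\sqrt H$$
by (3) and Lemma 2.1(c). As $\|Vd\|\lesssim\sqrt H$, we get $\varepsilon^2\lesssim H$. $\square$

**Theorem 3.1.** *Under the assumptions of this section, for every $\epsilon>0$,*
$$\sum_{k:\ \epsilon<\varepsilon_k\le2\epsilon}\alpha_kH_k\lesssim R, \tag{10}$$
$$\sum_{k:\ \varepsilon_k>\epsilon}\alpha_k\lesssim\frac R{\epsilon^2},\qquad
\sum_{k:\ \varepsilon_k>\epsilon}\alpha_k\sqrt{H_k}\lesssim\frac R\epsilon,\qquad
\sum_{k:\ \varepsilon_k>\epsilon}\alpha_k\|p^k\|\lesssim\frac1\epsilon. \tag{11}$$
*The original method reaches $\varepsilon_k\le\epsilon$ within $O(R\epsilon^{-3})$ iterations.*

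*Proof.* Let $\Psi(x^*,\lambda^*)=0$. Then $x^{*\top}(Mx^*+q)=0$, so $\|x^*\|\lesssim1$. At every iterate, (2) gives
$$\|\lambda_+\|\le(A\bar v)^\top\lambda_+=\bar v^\top(Mx+q-W)+(A\bar v)^\top\lambda_-\lesssim R.$$
Thus $\|\lambda\|\lesssim R$, and likewise $\|\lambda^*\|\lesssim R$. Consequently $\tau^\top\lambda\lesssim R\varepsilon$ and $-\tau^\top\lambda^*\lesssim R\varepsilon$. By convexity,
$$\tfrac12x^\top Mx-\tfrac12x^{*\top}Mx^*\le x^\top M(x-x^*)=\tau^\top(\lambda-\lambda^*)+x^\top W\lesssim R\varepsilon,$$
$$\tfrac12x^\top Mx-\tfrac12x^{*\top}Mx^*\ge x^{*\top}M(x-x^*)=(Ax^*)^\top\lambda+x^{*\top}W\ge-C\varepsilon.$$
Summing (8) and using (9), we find $\sum_{k\ge K}\alpha_k\varepsilon_kH_k\lesssim R\varepsilon_K$ for every $K$. Taking for $K$ the first index in the sum (10) proves (10).

By (9), $1\lesssim H_k/\varepsilon_k^2$ and $\sqrt{H_k}\lesssim H_k/\varepsilon_k$. Summing (10) over the ranges $(2^j\epsilon,2^{j+1}\epsilon]$ gives the first two bounds in (11). For the third, (4) and (9) give
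$$\alpha_k\|p^k\|\lesssim\alpha_k\|p^k\|^2/\varepsilon_k^2\lesssim(\varepsilon_k-\varepsilon_{k+1})/\varepsilon_k^2,$$
which we sum over the same ranges. This last step is the usual Łojasiewicz length argument [1].

The function $\phi^2$ is positively homogeneous of degree two and smooth away from the origin. Hence $\nabla f$ is Lipschitz continuous with constant $O(1)$. For the original method, $-\nabla f^\top d\ge\varepsilon\|d\|^2$, so backtracking gives $\alpha_k=t_k\gtrsim\varepsilon_k$. The iteration bound follows from (11). $\square$

## 4. The Lower Bound

Fix $r>0$ and let $A$ be given by (1). Put
$$u=\frac{(-1,0,\rho)^\top}{\sqrt{1+\rho^2}},\qquad e=\frac{(\rho,0,1)^\top}{\sqrt{1+\rho^2}},\qquad \gamma=g\sqrt{1+\rho^2}.$$
Thus $A_0=\gamma u^\top$, and $e$ spans the middle ray of facet $0$. For $\delta\in(0,1]$, take
$$M=I,\qquad q=\delta u-e,\qquad \ell=\delta/\gamma. \tag{12}$$

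We have $A_0e=0$ and $A_ie>0$ for $i\ne0$. Therefore the unique zero $z^*$ of $\Psi$ is given by
$$x^*=e,\qquad \lambda_0^*=\ell,\qquad \lambda_i^*=0\quad(i\ne0).$$
It is nondegenerate, so $\Psi$ is smooth near it. If $Vd=0$ at $z^*$, then $d_{\lambda,i}=0$ for $i\ne0$, $A_0d_x=0$ and $d_x=A_0^\top d_{\lambda,0}$, whence $d=0$. So $z^*$ is BD-regular, as required by the quadratic convergence theorem [12, Theorem 5.2].

**Theorem 4.1.** *For every $r>0$, $\theta>0$ and $\beta\in(0,1)$, there are $\delta\in(0,1]$, $c>0$ and $s_0$ with the following property. If $s\ge s_0$, then every run of Algorithm 3.1 on the problem* (1), (12) *satisfies*
$$\|\Psi(z^k)\|>cs^{-3},\qquad \|z^k-z^*\|>cs$$
*whenever $\alpha_0+\dots+\alpha_{k-1}\le cs^7$. In particular, these inequalities hold for all $k\le c\theta s^7$.*

Informally, the method must make $\lambda_0-\lambda_1$ of order $s$. We show that $\lambda_0$ can grow appreciably only together with its neighbor, and that the two then separate very slowly.

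*Proof.* We have $\gamma\asymp s^{-1}$ and $\|A\|\lesssim s^{-1/2}$. The vector $\bar v=(0,0,1/(g\rho))^\top$ gives (2) with $R\asymp s$. Hence Section 3 applies with constants independent of $s$ and $\delta$. We fix $\delta$ in Part 3, and after that constants may depend on it. Throughout, $s$ is sufficiently large, and all $o(\cdot)$ terms are uniform over the runs and iterations concerned.

The data and the algorithm are invariant under the reflection $x_2\mapsto-x_2$, $\lambda_i\leftrightarrow\lambda_{-i}$. Thus $x_2=w_2=0$ and $\lambda_i=\lambda_{-i}$ at every iteration. Define
$$\xi_i=1-\cos ih\asymp i^2/s^2,\qquad \nu_i=A_iu/\gamma=1-\frac{\xi_i}{1+\rho^2}\in[-1,1].$$
Then
$$\tau_i-\tau_0=g\xi_ix_1,\qquad (A_i-A_0)w=g\xi_iw_1. \tag{13}$$
From $u^\top W=\tau_0/\gamma+\delta-\gamma\sum_i\nu_i\lambda_i$ and $\tau_0\ge-\varepsilon$, we also obtain
$$\sum_i\nu_i\lambda_i\ge\ell-Cs^2\varepsilon. \tag{14}$$

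*Part 1: The initial phase.* Let $K$ be the first index with $\varepsilon_K\le s^{-1/4}$. By (11), $\|z^k\|\lesssim s^{1/4}$ for $k\le K$. If there is no such index, this bound holds for all $k$ and the theorem follows.

Otherwise $A^\top\lambda^K=o(1)$. Hence $x^K=-q+o(1)$, and $E(z^K)=\frac12(1+\delta^2)+o(1)$ by (9). For $k\ge K$, (8) and (9) give $\|x\|^2\le1+\delta^2+o(1)$. On the other hand,
$$e^\top x=1+(Ae)^\top\lambda+e^\top W\ge1-o(1).$$
It follows that $\|x-e\|\le2\delta$ and $E(z)\ge\frac12-o(1)$. Summing (8), we get
$$\sum_{k\ge K}\alpha_k\varepsilon_kH_k\lesssim\delta^2. \tag{15}$$
For $\delta$ small in terms of $r$, we have $x_1\asymp1$ for all $k\ge K$. By (13), $\tau_i$ then increases with $|i|$, and
$$\tau_i-\tau_0\asymp i^2s^{-3}. \tag{16}$$

There are therefore $c_1,c_2>0$, independent of $\delta$, such that the following hold for $k\ge K$.

(i) If $\varepsilon\le c_1/s$, then $\tau_i>2\varepsilon$ for every $i$ with $\nu_i<3/4$.

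(ii) If $\varepsilon\le c_2s^{-3}$, then $\tau_i>2\varepsilon$ for every $i\ne0$.

Put $Q=\lambda_0-\lambda_1$. In case (ii), $|\lambda_i|\le2\varepsilon$ for $i\ne0$, so (14) gives $Q>\ell/2$.

Let $N$ be the first index with $Q_N>\ell/2$. Since $Q=\ell$ at $z^*$, we have shown that
$$\varepsilon_k>c_2s^{-3},\qquad \|z^k-z^*\|\ge\ell/(2\sqrt2)\qquad(k<N). \tag{17}$$
If $N$ does not exist, these inequalities hold for all $k$. Otherwise, it remains to prove that $\sum_{k<N}\alpha_k\gtrsim s^7$.

Note that $\lambda_0^N>\ell/2-\varepsilon_N>\sqrt s$. Let $J$ be the last index before $N$ with $\lambda_0^J\le\sqrt s$. Then $J\ge K$ and $\lambda_0^{J+1}\le\sqrt s+O(1)$. *Parts 2–4 concern only the iterations $J<k<N$.*

If $\lambda_i>\sqrt s$, then $|\tau_i|\le2\varepsilon$, and Lemma 2.1(b) gives
$$|b_i|\lesssim\varepsilon^2/s. \tag{18}$$
This applies to $i=0$ in all these iterations. By (9), (10) and (17),
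$$\sum_{k<N}\alpha_k\varepsilon_k^2/s\lesssim\log s. \tag{19}$$

*Part 2: A condition under which $\lambda_0$ decreases.* Call an iteration with $\varepsilon\le c_1/s$ *fast* if $P>s^{-5/2}\varepsilon^2$, and *slow* otherwise. In a fast iteration,
$$\|p\|\le\sqrt{P/\varepsilon}\le s^{5/4}P\varepsilon^{-3/2}.$$
Thus, by (4),
$$\sum_{k\text{ fast}}\alpha_k\|p^k\|\lesssim s^{5/4}\sum_{k:\ \varepsilon_k\le c_1/s}\frac{\varepsilon_k-\varepsilon_{k+1}}{\sqrt{\varepsilon_k}}\lesssim s^{3/4}. \tag{20}$$
In a slow iteration, the definition of $P$ and the bound $H\lesssim\|p\|$ give
$$\|Vd\|\le s^{-5/4}\varepsilon,\qquad \|p\|\lesssim s^{-7/4},\qquad \sqrt s\,\omega\lesssim s^{-3/8}\varepsilon. \tag{21}$$

Let $S^\pm=\sum_i(\chi_i)_\pm$. We claim that, in a slow iteration,
$$S^-\le\tfrac12S^++2s^{-1/4}\varepsilon\quad\Longrightarrow\quad -p_{\lambda,0}\gtrsim s^{-2}. \tag{22}$$
Indeed, (3), (6), (18) and (21) give
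$$-p_{\lambda,0}=\gamma^2\sum_i\nu_ia_i\eta_i+\gamma u^\top p_x+b_0\eta_0
=\gamma^2\Big(\varepsilon^{-1}\sum_i\nu_i\chi_i+o(1)\Big).$$
If $\nu_i<3/4$, then (i) and Lemma 2.1 give $|b_i|\gtrsim1$, and hence $|\chi_i|\lesssim|b_i|^{1/2}|\phi_i|$. By (6), the sum of these $|\chi_i|$ is $O(\sqrt s\,\omega)=o(\varepsilon)$. Therefore
$$\sum_i\nu_i\chi_i\ge\tfrac34S^+-S^--o(\varepsilon).$$
Also $\varepsilon\lesssim\|m\|+\|W\|\le\|\chi\|+O(\omega)$, so $S^++S^-\gtrsim\varepsilon$. Under the hypothesis of (22), this implies $S^+\gtrsim\varepsilon$ and
$$\sum_i\nu_i\chi_i\ge\tfrac14S^+-o(\varepsilon)\gtrsim\varepsilon.$$
This proves the claim.

*Part 3: $\lambda_0$ stays small while $\varepsilon>s^{-9/8}$.* We always have $p_{\lambda,0}\le A_0w+|b_0|$. By (18) and (19), the total contribution of $|b_0|$ to the growth of $\lambda_0$ is $O(\log s)$.

First consider the iterations with $\varepsilon>c_1/s$. By (9),
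$$|A_0w|\le\gamma\sqrt H\lesssim\gamma H/\varepsilon\lesssim s\,\varepsilon H.$$
By (15), their total contribution is at most $C\delta^2s$, with $C$ independent of $\delta$. Since $\ell\asymp\delta s$, we can now fix $\delta$ so small that this is at most $\ell/20$.

Next consider the iterations with $s^{-9/8}<\varepsilon\le c_1/s$. The fast ones contribute $o(s)$ by (20). For a slow one, put $j=\lceil\sqrt s\,\rceil$ and distinguish two cases.

If $\tau_j\ge-s^{-5/4}\varepsilon$, then the monotonicity of $\tau_i$ in $|i|$ and (16) give
$$S^-\le\sum_i(\tau_i)_-\le s^{-1/4}\varepsilon+Cj^3s^{-3}\le2s^{-1/4}\varepsilon.$$
So $p_{\lambda,0}<0$ by (22).

If $\tau_j<-s^{-5/4}\varepsilon$, then $\phi_i\ge-\tau_i>\|Vd\|$ for $1\le i\le j$. Hence $\eta_i>0$ for these $i$, and (3) and (13) give
$$p_{\lambda,i}\ge A_iw\ge A_0w-Cs^{-2}\sqrt H.$$
Averaging over $1\le i\le j$, we find
$$A_0w\le j^{-1/2}\|p\|+Cs^{-2}\sqrt H.$$
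By (11) with $\epsilon=s^{-9/8}$, these iterations contribute $O(s^{7/8}+s^{1/8})$ in total.

Let $J'$ be the first index after $J$ with $\varepsilon_{J'}\le s^{-9/8}$, or $N$ if that comes earlier. The preceding estimates give $\lambda_0^{J'}\le\ell/20+o(s)$. Since $\lambda_1\ge-\varepsilon$,
$$Q_{J'}\le\ell/10. \tag{23}$$
In particular, $J'<N$.

*Part 4: The separation of $\lambda_0$ and $\lambda_1$.* Let $J'\le k<N$, so that $\varepsilon\le s^{-9/8}$ and $Q\le\ell/2$. By (3),
$$p_{\lambda,0}-p_{\lambda,1}=(A_0-A_1)w+|b_0|\eta_0-|b_1|\eta_1.$$
If $\eta_1\ge0$ or $\lambda_1>\sqrt s$, then (13) and (18) give
$$p_{\lambda,0}-p_{\lambda,1}\lesssim s^{-3}\sqrt H+\varepsilon^2/s. \tag{24}$$
We show that all the other iterations together change $Q$ by $o(s)$. For the fast ones, this follows from (20).

Consider a slow iteration with $\eta_1<0$ and $\lambda_1\le\sqrt s$. Then $\phi_1<\|Vd\|$, so
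$$\tau_1\ge-\phi_1\ge-s^{-5/4}\varepsilon.$$
Moreover, $\lambda_0+2\nu_1\lambda_1\le\ell/2+3\sqrt s$. By (14), $\sum_{|i|\ge2}\nu_i\lambda_i\ge\ell/3$. Hence some index with $|i|\ge2$ satisfies $|\lambda_i|\ge\ell/(3s)\gtrsim1$. As $\lambda_i\ge-\varepsilon$ and $|\tau_i|\lesssim1/s$, we have $\lambda_i>|\tau_i|$, and therefore $\chi_i=\tau_i\ge\tau_2$.

Put $\Delta=\tau_1-\tau_0>0$. Since $\xi_2\ge3\xi_1$, (13) gives $\tau_2\ge\tau_1+2\Delta$. Thus
$$S^+\ge2\Delta-s^{-5/4}\varepsilon,\qquad S^-\le\sum_i(\tau_i)_-\le\Delta+s^{-1/4}\varepsilon.$$
Now (22) applies and gives $\|p\|\gtrsim s^{-2}$. By (4), the total length of these steps satisfies
$$\sum\alpha_k\|p^k\|\lesssim s^2\sum_{k\ge J'}\alpha_k\|p^k\|^2\lesssim s^2\varepsilon_{J'}\le s^{7/8}.$$

By (23), $Q$ increases by at least $2\ell/5$ between $J'$ and $N$. Combining this with (19) and (24), we obtain a constant $c_3>0$ such that
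$$\sum_{k<N}\alpha_k\sqrt{H_k}\ge c_3s^4. \tag{25}$$

*Part 5: Counting the iterations.* By (11), the indices with $\varepsilon_k>Ls^{-3}$ contribute $O(s^4/L)$ to (25). Choose the constant $L$ so that this is at most $c_3s^4/2$.

Let $\mathcal I$ be the set of the remaining indices $k<N$. By (17), they satisfy $c_2s^{-3}<\varepsilon_k\le Ls^{-3}$. A bounded number of applications of (10) gives $\sum_{k\in\mathcal I}\alpha_kH_k\lesssim s$. By the Cauchy–Schwarz inequality,
$$s^8\lesssim\Big(\sum_{k\in\mathcal I}\alpha_k\sqrt{H_k}\Big)^2\le\Big(\sum_{k\in\mathcal I}\alpha_k\Big)\Big(\sum_{k\in\mathcal I}\alpha_kH_k\Big)\lesssim s\sum_{k<N}\alpha_k.$$
This completes the proof. $\square$

Theorem 3.1 with $R\asymp s$ and $\epsilon=cs^{-3}$ now gives the following conclusion.

**Corollary 4.1.** *Run the original method from the origin on the problem of Theorem 4.1 until $\|\Psi(z^k)\|\le cs^{-3}$. The sum of the stepsizes is $\Theta(s^7)$. The number of iterations is $\Omega(s^7)$ and $O(s^{10})$.*

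Both upper bounds hold for all $q$ and all symmetric positive definite $M$ with $\|q\|,\|M\|,\|M^{-1}\|\le C_0$. So, measured by the sum of the stepsizes needed for this accuracy, (12) is a worst case among such problems on the cones (1), up to a constant factor.

## 5. Further Examples

In this section we use a consequence of $p=-V^\top y$ and $\|y\|\le1$. For any vector $v$, any $\mu_k>0$ and any $t_k\in[0,1]$,
$$|v^\top(z^{k+1}-z^k)|\le\frac{\varepsilon_k}{\mu_k}\|Vv\|. \tag{26}$$
We first allow the aperture to tend to zero.

**Theorem 5.1.** *Let $A$ be given by* (1) *with $s\ge3$, and put $M=I$, $q=(0,0,1)^\top$ and $\kappa=r\sqrt s\sin h$. There is $c>0$, depending only on $\theta$, such that if $\kappa\le c$, then every run of Algorithm 3.1 satisfies $\varepsilon_k\ge\kappa/4$ for all $k\le c\kappa^{-3}$.*

*Proof.* By rotational symmetry, the iterates have the form $x=(0,0,x_3)^\top$ and $\lambda=l\mathbf1/\sqrt s$. Then
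$$W_3=x_3+1-\kappa l,\qquad \Phi=\phi(\kappa x_3,l)\mathbf1/\sqrt s,$$
and $a_i=a$, $b_i=b$ do not depend on $i$. Since $\varepsilon\le1$, each step has length at most $\varepsilon/\sqrt\mu\le\theta^{-1/2}$.

Take $v=((0,0,\kappa)^\top,\mathbf1/\sqrt s)$. Then $v^\top z=l+\kappa x_3$ and $\|Vv\|=|\kappa^2a+b|$. If $2\le l\le1/\kappa$, then $|x_3|\le2$, and Lemma 2.1(b) gives $|b|\le\kappa^2/2$. By (26), the next step changes $v^\top z$ by at most $3\kappa^2/\theta$.

Hence $\Omega(\kappa^{-3})$ iterations separate the first index with $l>1/(2\kappa)$ from the last earlier index with $l<2$. While $l\le1/(2\kappa)$, we have $x_3\le\varepsilon-1/2$. So either $\varepsilon\ge1/4$, or $\varepsilon\ge-\kappa x_3\ge\kappa/4$. $\square$

Here $\kappa^{-3}\asymp s^{3/2}r^{-3}$. For fixed $s$, Theorem 3.1 shows that the order $r^{-3}$ is exact for the sum of the stepsizes of the original method. For $r=0.1$ and $s\in\{3,5,9,12\}$, the number $\kappa^{-3}$ lies between $100$ and $300$. This is the order of the counts reported for $r=0.1$ in [12, Table 2], although those experiments use random data to which the theorem does not apply.

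Two natural remedies are to normalize the rows of $A$ and to use a higher power of the residual as the parameter. From a suitable starting point, polynomial growth survives both.

**Theorem 5.2.** *Fix $r,\theta>0$ and $\zeta\in[1,3)$. Rescale the rows* (1) *to a common length $\gamma\in(0,1]$, and let $M=I$. For all large $s$, there are $q$ with $\|q\|\le4$ and a starting point $z^0$ such that $\Psi$ has a unique, nondegenerate, BD-regular zero and the following holds. Every L-M sequence from $z^0$ with $\mu_k\ge\theta\varepsilon_k^\zeta$, $t_k\in[0,1]$ and nonincreasing residuals satisfies*
$$\varepsilon_k\asymp\gamma s^{-2}\qquad\text{for all }k\le c\,\gamma^{\zeta-4}s^{6-2\zeta}.$$
*All constants depend only on $r,\theta,\zeta$.*

*Proof.* We use $u,e,\nu_i$ and the reflection symmetry from Section 4, now with $g=\gamma/\sqrt{1+\rho^2}$. Put $\Delta=A_1e\asymp\gamma s^{-2}$, so that
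$$A_1^\top+A_{-1}^\top=2\gamma\nu_1u+2\Delta e.$$
Let $x^0=e$. Let $\lambda_i^0=1/\gamma$ for $|i|\le1$ and $\lambda_i^0=0$ otherwise. Define
$$q=A^\top\lambda^0-e=(1+2\nu_1)u-(1-2\Delta/\gamma)e.$$
As in Section 4, the zero of $\Psi$ is unique, nondegenerate and BD-regular, with $x^*=(1-2\Delta/\gamma)e$ and $\lambda_0^*=(1+2\nu_1)/\gamma$. Also $\varepsilon_0=\sqrt2\,|\phi(\Delta,1/\gamma)|\le\sqrt2\Delta$.

Consider any iterate. The third component of $W$ gives $\|\lambda\|\lesssim(1+\|x\|)/\gamma$. Hence
$$\|x-x^*\|^2=(x-x^*)^\top W+(\tau-Ax^*)^\top(\lambda-\lambda^*)\lesssim\varepsilon(\gamma^{-1}+\gamma\sqrt s)(1+\|x\|).$$
It follows that $x=e+o(1)$. By (13), $\tau_i=\tau_0+(1+o(1))A_ie$.

For $|i|\ge2$ we have $A_ie\ge(4-o(1))\Delta$, while $\tau_0\ge-\sqrt2\Delta$. Thus
$$\tau_i\ge0.64\,A_ie>(1+\sqrt2)\Delta\ge|m_i|\qquad(|i|\ge2).$$
So $\lambda_i=m_i$ for these $i$. The equation for $u^\top W$ and Lemma 2.1(c) now give, respectively,
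$$\gamma(\lambda_0+2\nu_1\lambda_1)=3+o(1),\qquad \|D_aAe\|\lesssim\Delta. \tag{27}$$

Let $v=(2\Delta e,v_\lambda)$, where $v_\lambda$ has the entries $1,-2\nu_1,1$ at the indices $-1,0,1$ and vanishes elsewhere. Then
$$Vv=(2\Delta D_aAe+D_bv_\lambda,\ 0),\qquad \gamma v^\top z=2\gamma(\lambda_1-\nu_1\lambda_0)+o(1).$$
In particular, $\gamma v^\top z^0=o(1)$.

While $\gamma|v^\top z|\le1$, (27) gives $\lambda_0,\lambda_1\ge1/(2\gamma)$. Hence $|\tau_0|,|\tau_1|\le2\varepsilon$. Since $\tau_1-\tau_0=(1+o(1))\Delta$, we obtain $\varepsilon\asymp\Delta$. Lemma 2.1(b) gives $|b_0|,|b_1|\lesssim\Delta^2$, so $\|Vv\|\lesssim\Delta^2$.

By (26), each such iteration changes $v^\top z$ by $O(\Delta^{3-\zeta})$. The inequality $\gamma|v^\top z|\le1$ therefore persists for $\Omega(\gamma^{-1}\Delta^{\zeta-3})$ iterations, as required. $\square$

For the two standard parameter rules, Theorem 5.2 gives the following numbers of iterations during which the residual falls by at most a constant factor.

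| Scaling of the rows | $\zeta=1$ | $\zeta=2$ |
|---|---|---|
| As in [12] | $\Omega(s^7)$ | $\Omega(s^4)$ |
| Unit length | $\Omega(s^4)$ | $\Omega(s^2)$ |

## 6. Discussion

The local convergence theorem of [12] cannot be supplemented by a global iteration bound of the form $o(s^7)+O(\log(1/\epsilon))$ for reaching residual $\epsilon$. This is so even for projections in $R^3$, with the cones and the starting point used in that paper.

The results have several limitations. The exponent $7$ is proved exact for the sum of the stepsizes, while a gap between $s^7$ and $s^{10}$ remains for the number of iterations. Theorem 4.1 uses a vector $q$ in a symmetry plane of the cone, and makes no claim about random data. It concerns the residual and the pair $(x,\lambda)$, and $x^k$ alone may be a good approximation much earlier. The bounds for normalized rows and for $\zeta>1$ use a special starting point.

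Finally, our arguments need stepsizes at most one and a lower bound on $\mu_k$ in terms of the residual. They do not cover rules such as $\mu_k=\|\nabla f(z^k)\|$. We do not know whether such a rule solves these problems in a number of iterations polylogarithmic in $s$.
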